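# An Elementary Convergence Proof for Optimal Margin Distribution Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The clustering method ODMC of Zhang and Zhou (2018) solves a minimax problem by stochastic mirror descent, and their main theorem bounds its expected duality gap. The published proof, however, treats a random comparison point as if it were fixed, and the standard repair both lengthens the argument and enlarges the constants. In this paper, we give a complete proof made of two telescoping sums and a variance computation. It yields the original bound, with the original algorithm, step sizes and constants, whenever the set of candidate labelings is unchanged by swapping the names of the two clusters. Every candidate set defined by Zhang and Zhou has this property. The same proof yields the original bound for any set of at least 81 labelings. For smaller sets without the symmetry, we obtain it only with one of its two terms doubled.

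## Introduction

Margin-based clustering looks for a labeling of the data on which a supervised learner would do well. Maximum margin clustering (Xu et al. 2005) judges a labeling by its smallest margin, whereas ODMC (Zhang and Zhou 2018) uses the mean and variance of the margins. After the convex relaxation of Li et al. (2009), ODMC becomes a game between a probability vector and a point in a box. Zhang and Zhou solve this game by stochastic mirror descent and state an explicit $O(1/\sqrt T)$ bound on the expected duality gap.

Earlier proofs of such bounds follow two main routes. The first treats both players as a single mirror descent. Zhang and Zhou take this route, using a joint mirror map, the three-point and projection properties of Bregman divergences, and strong convexity in a weighted product norm. The second route adds up the regrets of the two players (Freund and Schapire 1999). Clarkson, Hazan, and Woodruff (2012) used it to analyze gradient steps played against multiplicative weights under sampling. Later, it was applied to group distributionally robust optimization (Soma et al. 2022; Zhang et al. 2023).

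Both routes meet the same difficulty: the point that attains the duality gap depends on all the samples, so unbiasedness of the gradients cannot be used at that point. The proof of Zhang and Zhou omits this issue, an oversight that has also been found elsewhere (Alacaoglu, Fercoq, and Cevher 2022). It also counts $m$ coordinates in a box that has $2m$. The standard treatment of the dependence runs an auxiliary mirror descent on the gradient noise (Nemirovski et al. 2009; Neu and Okolo 2024). In Euclidean geometry one can instead bound the norm of the accumulated gradient noise (Beznosikov et al. 2023; Wolter and Sutter 2026). Either repair comes on top of the original argument and, applied directly, gives a larger bound than the one stated.

In this paper, we give a proof that needs no mirror map, Bregman divergence, dual norm or auxiliary sequence. The closest earlier argument is that of Clarkson, Hazan, and Woodruff (2012), whose decomposition into regrets and sampling errors we follow. The two regret calculations are classical (Zinkevich 2003; Cesa-Bianchi and Lugosi 2006), as is the idea of competing with a group of experts (Freund and Schapire 1997). Our contribution is three observations that make these tools reach the stated constants:

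- Both sampling errors can be measured in function values, so gradient noise never has to be bounded.
- A labeling and its negative have the same objective, and pairing them saves enough to pay for both errors.
- A best response uses at most half of the coordinates of the box.

We begin by recalling the problem, then describe the algorithm and prove the theorem, and close with the case that remains open.

## Preliminaries

Let $\boldsymbol e$ be the all-one vector, $\odot$ the element-wise product and $\|\cdot\|$ the Euclidean norm. Write $\mathbb E_t$ for expectation conditioned on the samples drawn before round $t$. All sums and products over $t$ run from $1$ to $T$.

We use two facts from probability. The first is Hoeffding's lemma (Hoeffding 1963): if a random variable $Y$ takes values in an interval of length $w$, then

$$\mathbb E\exp(Y)\le\exp(\mathbb EY+w^2/8).\tag{1}$$

For the second, let $X_t$ be random vectors determined by the samples up to round $t$, with conditional variances $\mathbb E_t\|X_t-\mathbb E_tX_t\|^2\le\sigma^2$. Then

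$$\mathbb E\Big\|\sum_t(X_t-\mathbb E_tX_t)\Big\|\le\sigma\sqrt T.\tag{2}$$

Indeed, the cross terms in the squared norm have mean zero, so its expectation is at most $\sigma^2T$.

### Optimal margin distribution clustering

Let $\boldsymbol K$ be the positive semi-definite kernel matrix of $m$ instances, and fix $\lambda,\nu,\tau>0$ and $0\le\theta<1$. Let $\mathcal B=\{\hat{\boldsymbol y}_1,\dots,\hat{\boldsymbol y}_n\}\subseteq\{\pm1\}^m$ be the set of candidate labelings. For $\boldsymbol\alpha=(\boldsymbol\alpha^+,\boldsymbol\alpha^-)$ in the box $\mathcal A=[0,\tau]^{2m}$, the dual objective $G_k(\boldsymbol\alpha)=G(\boldsymbol\alpha,\hat{\boldsymbol y}_k)$ is

$$\begin{aligned}G_k(\boldsymbol\alpha)={}&-\frac12(\boldsymbol\alpha^+-\boldsymbol\alpha^-)^\top(\boldsymbol K\odot\hat{\boldsymbol y}_k\hat{\boldsymbol y}_k^\top)(\boldsymbol\alpha^+-\boldsymbol\alpha^-)\\&-\frac{m(1-\theta)^2}{4\lambda}\Big(\|\boldsymbol\alpha^+\|^2+\frac{\|\boldsymbol\alpha^-\|^2}{\nu}\Big)+(1-\theta)\boldsymbol e^\top\boldsymbol\alpha^+-(1+\theta)\boldsymbol e^\top\boldsymbol\alpha^-,\end{aligned}\tag{3}$$

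which is concave. With $\mathcal M$ the probability simplex in $\mathbb R^n$, ODMC is the problem

$$\min_{\boldsymbol\mu\in\mathcal M}\max_{\boldsymbol\alpha\in\mathcal A}\varphi(\boldsymbol\mu,\boldsymbol\alpha),\qquad\varphi(\boldsymbol\mu,\boldsymbol\alpha)=\sum_k\mu_kG_k(\boldsymbol\alpha).$$

The labelings $\hat{\boldsymbol y}$ and $-\hat{\boldsymbol y}$ describe the same clustering and give the same function in Eq. (3). We call $\mathcal B$ *symmetric* if $\mathcal B=-\mathcal B$. Any set defined by conditions on the partition of the instances is symmetric. This includes the sets given by the balance, must-link and cannot-link constraints of Zhang and Zhou, in any combination.

## Optimization

We now write out the updates and bound the duality gap of their average.

### Stochastic mirror descent

The algorithm has step sizes $\eta_\mu=\eta/a$ and $\eta_\alpha=\eta/b$. It starts from the uniform vector $\boldsymbol\mu_0$ and from $\boldsymbol\alpha_0=\boldsymbol0$. In round $t$ it draws $i_t$ uniformly from $\{1,\dots,n\}$ and draws $j_t$ from $\boldsymbol\mu_t$. Let $\boldsymbol\ell_t\in\mathbb R^n$ have the entry $nG_{i_t}(\boldsymbol\alpha_t)$ in position $i_t$ and zeros elsewhere. The updates are

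$$\boldsymbol\mu_{t+1}=\frac{\boldsymbol\mu_t\odot\exp(-\eta_\mu\boldsymbol\ell_t)}{\boldsymbol\mu_t^\top\exp(-\eta_\mu\boldsymbol\ell_t)},\qquad\boldsymbol\alpha_{t+1}=\Pi_{\mathcal A}\big(\boldsymbol\alpha_t+\eta_\alpha\nabla G_{j_t}(\boldsymbol\alpha_t)\big),$$

where $\Pi_{\mathcal A}$ is the Euclidean projection. Put $\bar{\boldsymbol\mu}=\frac1T\sum_t\boldsymbol\mu_t$ and $\bar{\boldsymbol\alpha}=\frac1T\sum_t\boldsymbol\alpha_t$. The analysis also uses the samples of round $T$, which do not affect these averages.

### Convergence rate

The bound below is that of Theorem 1 of Zhang and Zhou (2018). We take $n\ge2$, since otherwise their parameter $a$ is undefined.

**Theorem 1.** *Suppose that $|G_k|\le L_1$ and $\|\nabla G_k\|\le L_2$ on $\mathcal A$ for all $k$. Take $a=nL_1/\sqrt{\log n}$, $b=\sqrt2L_2/(\tau\sqrt m)$ and $\eta=\sqrt{2/T}$. If $\mathcal B$ is symmetric, or if $n\ge81$, then for every $T\ge1$,*

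$$\mathbb E\Big[\max_{\boldsymbol\alpha\in\mathcal A}\varphi(\bar{\boldsymbol\mu},\boldsymbol\alpha)-\min_{\boldsymbol\mu\in\mathcal M}\varphi(\boldsymbol\mu,\bar{\boldsymbol\alpha})\Big]\le\frac{nL_1\sqrt{2\log n}+L_2\tau\sqrt m}{\sqrt T}.\tag{4}$$

*For every other $\mathcal B$, the inequality holds with the $L_1$ term doubled.*

*Proof.* Put $r=\sqrt{2\log n}$, so that $\eta_\mu=r/(nL_1\sqrt T)$ and $\eta_\alpha=\tau\sqrt m/(L_2\sqrt T)$.

Divide $\mathcal B$ into $p$ blocks: the $p=n/2$ pairs $\{\pm\hat{\boldsymbol y}\}$ if $\mathcal B$ is symmetric, and the $p=n$ singletons otherwise. Let $\boldsymbol f(\boldsymbol\alpha)\in\mathbb R^p$ list the common value of $G_k(\boldsymbol\alpha)$ on each block, so that $\|\boldsymbol f(\boldsymbol\alpha)\|\le L_1\sqrt p$. Let $\boldsymbol\delta_k\in\mathbb R^p$ be the standard basis vector of the block containing $\hat{\boldsymbol y}_k$. The block averages of $\boldsymbol\ell_t$ then form the vector $\boldsymbol z_t=pG_{i_t}(\boldsymbol\alpha_t)\boldsymbol\delta_{i_t}$.

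Let $\boldsymbol\alpha^*$ maximize $\varphi(\bar{\boldsymbol\mu},\cdot)$, and let the block $c$ minimize $f_c(\bar{\boldsymbol\alpha})$. Both are random. By concavity of $f_c$, $T$ times the duality gap is at most

$$\begin{aligned}\sum_t\big[\varphi(\boldsymbol\mu_t,\boldsymbol\alpha^*)-f_c(\boldsymbol\alpha_t)\big]={}&\underbrace{\sum_t\big[G_{j_t}(\boldsymbol\alpha^*)-G_{j_t}(\boldsymbol\alpha_t)\big]}_{R_\alpha}+\underbrace{\sum_t\big[\boldsymbol\mu_t^\top\boldsymbol\ell_t-z_{t,c}\big]}_{R_\mu}\\&+\underbrace{\sum_t\big[\varphi(\boldsymbol\mu_t,\boldsymbol\alpha^*)-G_{j_t}(\boldsymbol\alpha^*)\big]}_{S_\alpha}+\underbrace{\sum_t\big[z_{t,c}-f_c(\boldsymbol\alpha_t)\big]}_{S_\mu}\\&+\sum_t\big[G_{j_t}(\boldsymbol\alpha_t)-\boldsymbol\mu_t^\top\boldsymbol\ell_t\big].\end{aligned}$$

The last sum has mean zero, because both terms in its bracket have conditional mean $\varphi(\boldsymbol\mu_t,\boldsymbol\alpha_t)$. We bound the regrets $R_\alpha,R_\mu$ on every sample path, and the sampling errors $S_\alpha,S_\mu$ in expectation.

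*Regret on the box.* By Eq. (3), subtracting $\min\{\alpha_i^+,\alpha_i^-\}$ from both coordinates does not decrease any $G_k$. We may therefore choose $\boldsymbol\alpha^*$ with a zero in each of these $m$ coordinate pairs. Round $0$ gives $\boldsymbol\alpha_1=(\rho\boldsymbol e,\boldsymbol0)$ with $\rho=\min\{\eta_\alpha(1-\theta),\tau\}$. Hence

$$\|\boldsymbol\alpha_1-\boldsymbol\alpha^*\|^2\le m(\tau^2+\rho^2)\le m\tau^2+\eta_\alpha L_1,$$

where the second inequality uses $\rho^2\le\eta_\alpha\tau$ and $m\tau\le-G_k(\boldsymbol0,\tau\boldsymbol e)\le L_1$. Since projection does not increase distances and $G_{j_t}$ is concave,

$$\|\boldsymbol\alpha_{t+1}-\boldsymbol\alpha^*\|^2\le\|\boldsymbol\alpha_t-\boldsymbol\alpha^*\|^2-2\eta_\alpha\big[G_{j_t}(\boldsymbol\alpha^*)-G_{j_t}(\boldsymbol\alpha_t)\big]+\eta_\alpha^2L_2^2.$$

Summing over $t$ gives

$$R_\alpha\le\frac{m\tau^2+\eta_\alpha L_1}{2\eta_\alpha}+\frac{\eta_\alpha TL_2^2}{2}=L_2\tau\sqrt{mT}+\frac{L_1}2.\tag{5}$$

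*Regret on the simplex.* Since $G_k(\boldsymbol0)=0$, the vector $\boldsymbol\mu_1$ is still uniform. Therefore

$$\begin{aligned}\frac1p\exp\Big(-\eta_\mu\sum_tz_{t,c}\Big)&\le\frac1n\sum_k\exp\Big(-\eta_\mu\sum_t\ell_{t,k}\Big)\\&=\prod_t\boldsymbol\mu_t^\top\exp(-\eta_\mu\boldsymbol\ell_t)\le\exp\Big(-\eta_\mu\sum_t\boldsymbol\mu_t^\top\boldsymbol\ell_t+\frac{r^2}8\Big).\end{aligned}$$

The first step keeps only the $n/p$ indices in block $c$ and applies Jensen's inequality. The equality telescopes the normalizing factors of the updates. The last step is Eq. (1), since the entries of $\eta_\mu\boldsymbol\ell_t$ lie in an interval of length $r/\sqrt T$. Taking logarithms gives

$$R_\mu\le nL_1\sqrt T\Big(\frac{\log p}r+\frac r8\Big).\tag{6}$$

*Sampling errors.* The block of $i_t$ is uniformly distributed, so $\mathbb E_t\boldsymbol z_t=\boldsymbol f(\boldsymbol\alpha_t)$. Whatever $\boldsymbol\alpha^*$ and $c$ are,

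$$S_\alpha=\boldsymbol f(\boldsymbol\alpha^*)^\top\sum_t(\mathbb E_t\boldsymbol\delta_{j_t}-\boldsymbol\delta_{j_t})\le L_1\sqrt p\,\Big\|\sum_t(\boldsymbol\delta_{j_t}-\mathbb E_t\boldsymbol\delta_{j_t})\Big\|,\qquad S_\mu\le\Big\|\sum_t(\boldsymbol z_t-\mathbb E_t\boldsymbol z_t)\Big\|.$$

The conditional variance of $\boldsymbol\delta_{j_t}$ is $1-\|\mathbb E_t\boldsymbol\delta_{j_t}\|^2\le1-1/p$. That of $\boldsymbol z_t$ is $(p-1)\|\boldsymbol f(\boldsymbol\alpha_t)\|^2\le(p-\frac12)^2L_1^2$. By Eq. (2),

$$\mathbb E[S_\alpha+S_\mu]\le L_1\sqrt T\Big(\sqrt{p-1}+p-\frac12\Big).\tag{7}$$

*Adding up.* By Eqs. (5)–(7) and $T\ge1$, the expected gap is at most $(\kappa nL_1+L_2\tau\sqrt m)/\sqrt T$, where

$$\kappa=\frac{\log p}r+\frac r8+\frac{p+\sqrt{p-1}}n.$$

If $\mathcal B$ is symmetric, then $\log p=r^2/2-\log2$ and the last fraction is at most $1$. The inequality of arithmetic and geometric means, together with $\log2>2/3$, gives

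$$\kappa\le r+1-\Big(\frac{3r}8+\frac{\log2}r\Big)\le r+1-\sqrt{\tfrac32\log2}<r.$$

Otherwise $\kappa=5r/8+1+\sqrt{n-1}/n$. For $n\ge81$ we have $r^2\ge8\log3>(80/27)^2$, so $\kappa\le5r/8+10/9<r$. For every $n\ge2$ we have $r^2\ge2\log2>(12/11)^2$, so $\kappa\le5r/8+3/2<2r$. $\square$

Thus, for every candidate set, $O(1/\epsilon^2)$ iterations bring the expected duality gap below $\epsilon$.

The proof also covers the weaker quantity $\max_{\boldsymbol\mu,\boldsymbol\alpha}\mathbb E[\varphi(\bar{\boldsymbol\mu},\boldsymbol\alpha)-\varphi(\boldsymbol\mu,\bar{\boldsymbol\alpha})]$, which is what an argument with a fixed comparison point controls. Here $\boldsymbol\alpha^*$ and $c$ are deterministic, so $S_\alpha$ and $S_\mu$ have mean zero. Eqs. (5) and (6) then allow $\kappa$ to be replaced by $5r/8+1/(2n)<r$. Hence the right-hand side of Eq. (4) bounds this quantity for every $\mathcal B$.

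## Conclusions

The convergence bound of ODMC follows from the textbook estimates for projected gradient steps and exponential weights, together with the variances of two sampled vectors. The argument accounts for the randomness of the best responses and keeps the original constants for all the candidate sets with which ODMC was introduced. Zhang and Zhou do not formally exclude a set of at most 80 labelings that contains some $\hat{\boldsymbol y}$ but not $-\hat{\boldsymbol y}$. For such sets we have proved Eq. (4) only with its $L_1$ term doubled, and we leave open whether this factor can be removed.
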